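# The best selection bias for quadratic functional estimation of a decreasing density

Claude

*Autonomous unpublished manuscript*

We determine how much a known selection bias can help in estimating the integral of the square of a non-increasing probability density function $f$ on $(0,1]$. Suppose that $f\le M$ and $\int f^2\le R$, with $R>1$ fixed, $M\to\infty$ and $\sqrt{\log M}=o(n)$. Then the minimax mean squared error, minimized over all weight functions, is asymptotic to $(R-1)^2\sqrt{(3/2)\log M}/n$, whereas for direct data it is of order $\min(1,M/n)$. We also treat the classes defined by $\int_0^y f^2\le\int_0^y h^2$ for all $y$, where $h\ge 0$ is any non-increasing function with $1<\int h^2<\infty$, and find the best risk up to constants depending only on $\int h^2$. On such a class, the parametric rate is attainable from direct data if and only if $\int h^3<\infty$, and from suitably weighted data if and only if $\int h^2(y)\log^{1/4}(e/y)\,dy<\infty$. In an example, weighting turns logarithmic rates into polynomial rates, which are attained adaptively.

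**Keywords:** decreasing densities; exact constants; minimax lower bounds; projection estimators; quadratic functional estimation; weighted distributions

## 1. Introduction

Let $f$ be an unknown probability density function (p.d.f.) on $(0,1]$, and let $w$ be a known positive Borel function. Suppose that we observe independent and identically distributed (i.i.d.) random variables $Y_1,\ldots,Y_n$ with p.d.f.

$$g_w(y)=\frac{w(y)f(y)}{\mu_w},\qquad \mu_w=\int wf<\infty. \tag{1}$$

Direct data correspond to $w\equiv1$. In this model, Cox [1] and Vardi [2] studied estimation of the distribution function, using $\hat\mu_w=n\{\sum_i 1/w(Y_i)\}^{-1}$ in place of $\mu_w$. Jones [3] introduced a kernel estimator of $f$. Efromovich [4] found the sharp minimax risk for density estimation over Sobolev classes, in which the weight affects only the constant.

Our target is $\theta=\theta(f)=\int f^2$. For direct data and smooth densities, the optimal rates are due to Bickel and Ritov [5] and Birgé and Massart [6], and Laurent [7] gave an adaptive estimator. Mukherjee and Sen [8] showed that the plug-in Grenander estimator is $\sqrt n$-consistent and efficient at a fixed bounded non-increasing density. For distributions on $N$ points, Acharya *et al.* [9] proved that the analogous problem, with constant relative error, needs of order $\sqrt N$ direct observations.

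Logarithmic sample sizes are known in related testing problems. Daskalakis *et al.* [10] used the geometric partition of Birgé [11] to test identity of monotone distributions in total variation with about $\sqrt{\log N}$ observations. Chakraborty *et al.* [12] obtained large savings in testing by sampling conditionally on randomly or sequentially chosen sets.

Petsa and Sapatinas [13] studied the estimation of $\theta$ in model (1), for bounded densities in Besov bodies and continuous weights bounded away from $0$ and $\infty$. They showed that the adaptive rates for direct data remain attainable. They also argued that selection bias can lower the information bound, taking as their example one decreasing density and one decreasing weight (see Remark 2.4 below).

Here we ask how far such an improvement can go. For a given $f$, the variance-minimizing weight is proportional to $|f-\theta|$, as in self-normalized importance sampling [14], but this weight is unknown. We therefore fix the weight in advance and judge it by its worst case over a class of non-increasing densities. We prove lower bounds valid for every weight and construct weights that attain them. We are not aware of earlier bounds of this kind for $\int f^2$.

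Section 2 defines the estimator and gives the best risk, first up to constants for general classes and then with the exact constant for bounded densities. Section 3 works out an example with unbounded densities, including adaptation. All proofs are in the Appendix.

## 2. Estimation of $\int f^2$ using optimally weighted data

Let $h\ge0$ be non-increasing on $(0,1]$, and put

$$H(y)=\int_0^y h^2,\qquad R=H(1),\qquad \ell(y)=\log(e/y).$$

We always assume that $1<R<\infty$, and consider the class

$$\mathcal D(h)=\Big\{f \;\Big|\; f\text{ is a non-increasing p.d.f. on }(0,1],\ \int_0^y f^2\le H(y)\text{ for all }y\Big\}.$$

Thus $h$ limits how much of $\int f^2$ can lie near the mode. Every square-integrable non-increasing p.d.f. belongs to such a class.

A weight is *admissible* for a class $\mathcal C$ if $\mu_w<\infty$ for every $f\in\mathcal C$. Its minimax risk is

$$\mathcal R_n(w,\mathcal C)=\inf_{T_n}\sup_{f\in\mathcal C}\mathbb E(T_n-\theta)^2,$$

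where $T_n$ ranges over all estimators based on $Y_1,\ldots,Y_n$. The symbol $\inf_w$ denotes the infimum over all admissible weights. For $1\le\Lambda<\infty$, let $\mathcal W(\Lambda)$ be the set of weights with $\sup w\le\Lambda\inf w$. Assumption 2.1 of [13] says that $w\in\mathcal W(\Lambda)$ for some $\Lambda$.

### 2.1. *A projection estimator on a geometric partition*

Choose $x_1\in(0,1)$ and a non-increasing function $\delta:(0,1]\to(0,1]$. As long as $x_k<1$, put

$$x_{k+1}=x_k\{1+\delta(x_k)\},\qquad I_k=(x_k,x_{k+1}].$$

This gives finitely many intervals. The last may extend beyond $1$, where we set $f=0$. Define

$$\hat\theta_\delta=\frac{\hat\mu_w^2}{n(n-1)}\sum_{i\ne j}\sum_k\frac{\mathbb I_{I_k}(Y_i)\,\mathbb I_{I_k}(Y_j)}{|I_k|\,w(Y_i)w(Y_j)},\qquad \hat\theta=\min(\hat\theta_\delta,R),\qquad\check\theta=\min(\hat\theta_\delta,n). \tag{2}$$

This is the projection estimator of [13], computed on a partition of the type used in [11], with a ratio that may vary with position. The *standard partition* is given by

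$$x_1=e^{1-n^2},\qquad \delta(y)=\delta_n(y)=\min\{1,\ \ell^{1/4}(y)/\sqrt n\}. \tag{3}$$

To define the weights, let

$$\bar H(y)=\int_0^1h^2(x)\min\Big\{1,\frac{\ell(x)}{\ell(y)}\Big\}dx,\qquad w_h(y)=\frac{\sqrt{\bar H(y)/y}}{\ell^{1/4}(y)},\qquad w_{h,n}(y)=w_h\big(\max(y,e^{1-n^2})\big).$$

For each $n$, the weight $w_{h,n}$ is continuous and bounded away from $0$ and $\infty$.

Below, $c$ and $C$ are positive constants that may change from line to line, and $c(R)$, $C(R)$ depend only on $R$. We write $a_n\asymp b_n$ if $a_n/b_n$ stays bounded away from $0$ and $\infty$.

### 2.2. *Upper and lower bounds for the $L^2$-risk*

**THEOREM 2.1** *Let*

$$r_n(h)=\int_0^1h^2(y)\min\Big\{1,\frac{\log^{1/4}(e/y)}{\sqrt n}\Big\}dy.$$

*For every $h$ as above and every $n\ge2$,*

$$c(R)\,r_n^2(h)\le\inf_w\mathcal R_n(w,\mathcal D(h))\le C(R)\,r_n^2(h).$$

*The upper bound is attained by the weight $w_{h,n}$ and the estimator $\hat\theta$ with the standard partition.*

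**THEOREM 2.2** *Let $h$ be as above.*

(i) *Fix $\Lambda<\infty$ and $w\in\mathcal W(\Lambda)$, for example $w\equiv1$. Then $\mathcal R_n(w,\mathcal D(h))=O(1/n)$ if and only if $\int h^3<\infty$.*

(ii) *We have $\inf_w\mathcal R_n(w,\mathcal D(h))=O(1/n)$ if and only if $\int h^2\ell^{1/4}<\infty$. In that case the weight $w_h$, which does not depend on $n$, is admissible and attains this rate.*

*Remark 2.1* The lower bounds cover weights that are unbounded, discontinuous, or chosen using $n$ and $h$. The weight is deterministic and common to all observations. As in [13], $n$ counts the observations from model (1); units screened out by the selection mechanism are not counted.

*Remark 2.2* The exponent $1/4$ can be understood as follows. A non-increasing density can put a fixed share of $\int f^2$ on any one of $K$ dyadic scales, and spread another share evenly over all $K$ scales. Whatever the weight, there is a scale at which the first component produces only a fraction $O(K^{-1/2})$ of the observations. Its relative error is then at least of order $\min(1,K^{1/4}/\sqrt n)$.

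### 2.3. *The exact risk for bounded densities*

For $R>1$ and $M^2\ge2R$, let $\mathcal M(R,M)$ be the class of non-increasing p.d.f.'s on $(0,1]$ with $\int f^2\le R$ and $f\le M$. It equals $\mathcal D(h)$ for $h=M\,\mathbb I_{(0,R/M^2]}$.

**THEOREM 2.3** *For all $R>1$, $M^2\ge2R$, $\Lambda\ge1$ and $n\ge2$, the quantity $\inf_{w\in\mathcal W(\Lambda)}\mathcal R_n(w,\mathcal M(R,M))$ lies between $c(R)$ and $C(R)$ times*

$$\min\Big\{1,\ \frac{M/\Lambda+\sqrt{\log M}}{n}\Big\}.$$

**THEOREM 2.4** *Fix $R>1$, and let $M=M_n\to\infty$ with $\sqrt{\log M}/n\to0$. Then*

$$\inf_w\mathcal R_n(w,\mathcal M(R,M))=\{1+o(1)\}\,(R-1)^2\,\frac{\sqrt{\tfrac32\log M}}{n}.$$

*With $L=2\log M$, this is attained by the weight*

$$w(y)=L^{1/4}+\min(y^{-1/2},ML) \tag{4}$$

*and the estimator $\hat\theta$ with $\delta\equiv(\sqrt L/n)^{2/3}$ and $x_1=\delta/M^2$.*

*Remark 2.3* For each $M$, these upper bounds lie within the setting of [13]. The Haar coefficients of $f\in\mathcal M(R,M)$ satisfy $\sum_k\beta_{j,k}^2\le M^22^{-j}$, and the weights used are continuous and bounded away from $0$ and $\infty$. For a fixed small error and large $M$, direct sampling ($\Lambda=1$) needs of order $M$ observations, while the best weight needs of order $\sqrt{\log M}$. A ratio $\sup w/\inf w$ of order $M/\sqrt{\log M}$ is necessary and sufficient for this gain.

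*Remark 2.4* The information bound $4\mu_w\int f^3/w-4\theta^2$ in Theorem 2.2 of [13] is derived with $\mu_w$ held fixed. In model (1), however, $\theta=\int g_w^2w^{-2}/(\int g_w/w)^2$. The derivative of this functional of $g_w$ is $2\mu_w(f-\theta)/w$, whose variance is

$$4\mu_w\int\frac{f(f-\theta)^2}{w}. \tag{5}$$

In the example of [13, Remark 2.7], $f(y)=3(1-y)^2$ and $w(y)=1-0.9y$. There (5) is about $3.31$, against $2.47$ for direct data, so that particular weight does not help. The theorems above show that the qualitative conclusion of [13] is nevertheless correct. Their proofs use neither formula.

## 3. An example

For $s>0$ and $R>1$, define $h_s$ by

$$\int_0^yh_s^2=R\Big\{\frac{s+1}{s+\ell(y)}\Big\}^s.$$

The right-hand side is concave in $y$, so $h_s$ is non-increasing. Put

$$w_*(y)=y^{-1/2}\log^{-3/8}(e/y),\qquad w_{*,n}(y)=w_*\big(\max(y,e^{1-n^2})\big).$$

**THEOREM 3.1** *Fix $s>0$ and $R>1$, and let $n\to\infty$.*

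(i) *For direct data, and for every fixed weight bounded away from $0$ and $\infty$,*

$$\mathcal R_n(w,\mathcal D(h_s))\asymp(\log n)^{-2s}.$$

(ii) *The best risk over all weights satisfies*

$$\inf_w\mathcal R_n(w,\mathcal D(h_s))\asymp\begin{cases}n^{-4s},&s<1/4,\\ n^{-1}\log^2n,&s=1/4,\\ n^{-1},&s>1/4.\end{cases}$$

(iii) *The rates in* (ii) *are attained by the weight $w_{*,n}$ and the estimator $\check\theta$ with the standard partition, neither of which depends on $s$ or $R$. For $s>1/4$, the fixed weight $w_*$ may be used instead.*

The sample size needed for a root mean squared error $\varepsilon$ thus drops from exponential in $\varepsilon^{-1/s}$ to polynomial in $1/\varepsilon$. In contrast with the Besov bodies of [7,13], adaptation costs no logarithmic factor here.

## Appendix. Proofs

Since $H$ is concave, $H(y)/y$ is non-increasing and at least $R$. For $f\in\mathcal D(h)$ and non-increasing $\phi\ge0$,

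$$yf^2(y)\le H(y),\qquad\int f^2\phi\le\int h^2\phi. \tag{A1}$$

The second inequality is Hardy's lemma. It follows by integrating over the level sets of $\phi$, which are intervals starting at $0$.

The uniform density lies in $\mathcal D(h)$, so admissible weights are integrable. For $j\ge0$ we write $z_j=e^{1-2^j}$ and $Z_j=(z_{j+1},z_j]=\{2^j\le\ell<2^{j+1}\}$.

### A.1. *Two lemmas*

**LEMMA A.1** *Let $n\ge2$, and let $f$ be a non-increasing p.d.f. on $(0,1]$ with $\theta\le R$ and $\mu_w<\infty$. Let $\bar f$ equal the average of $f$ on each $I_k$ and vanish elsewhere. Put*

$$b=\int_0^{x_1}f^2+\int_0^1f^2\delta,\qquad v_1=\frac{4\mu_w}n\int_0^1\frac{\bar f^2f}w,$$

$$v_2=\frac{8\mu_w^2}{n^2}\int_{x_1}^1\frac{f^2}{yw^2\delta},\qquad v_3=\frac{\mu_w}n\int_0^1\frac fw.$$

*Then*

$$\{\mathbb E(\hat\theta-\theta)^2\}^{1/2}\le b+\sqrt{v_1}+\sqrt{v_2}+2R\sqrt{v_3}. \tag{A2}$$

*For $n\ge R$, the root mean squared error of $\check\theta$ is at most four times the right-hand side, plus $n\exp\{-1/(16v_3)\}$. Moreover, if $\sqrt y\,w(y)$ is non-decreasing, then*

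$$\int_0^1\frac{\bar f^2f}w\le\{1+\delta(x_1)\}^{3/2}\int_{x_1/2}^1\frac{f^3}w. \tag{A3}$$

*Proof* Let $\tilde\theta$ be $\hat\theta_\delta$ with $\mu_w$ in place of $\hat\mu_w$. Then $\mathbb E\tilde\theta=\sum_k\int_{I_k}\bar f^2$, so

$$0\le\theta-\mathbb E\tilde\theta=\int_0^{x_1}f^2+\sum_k\int_{I_k}(f-\bar f)^2.$$

The $k$th summand is at most $|I_k|\{f(x_k)-f(x_{k+1})\}^2\le|I_k|\{f^2(x_k)-f^2(x_{k+1})\}$. With the convention $x_0=|I_0|=0$, we have $|I_k|-|I_{k-1}|\le(x_k-x_{k-1})\delta(x_k)$. Summation by parts bounds the sum by

$$\sum_kf^2(x_k)\delta(x_k)(x_k-x_{k-1})\le\int f^2\delta.$$

Hence the bias is at most $b$ in absolute value.

The kernel of the $U$-statistic $\tilde\theta$ has conditional mean $\mu_w\bar f/w$ given one argument. Hoeffding's variance formula gives

$$\operatorname{Var}\tilde\theta\le v_1+\frac{4\mu_w^2}{n^2}\sum_k\frac1{|I_k|^2}\Big(\int_{I_k\cap(0,1]}\frac fw\Big)^2\le v_1+v_2.$$

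The last step uses the Cauchy–Schwarz inequality and $|I_k|\ge y\delta(y)/2$ for $y\in I_k\cap(0,1]$.

The variable $V=\mu_w/\hat\mu_w$ has mean $1$ and variance at most $v_3$, and $\hat\theta_\delta=\tilde\theta/V^2$. For $x\ge0$ and $0<a\le1$, we have $0\le\min(R,x)-\min(R,ax)\le(1-a)R$. Taking $a=\min(V^2,V^{-2})$ gives

$$|\hat\theta-\theta|\le|\tilde\theta-\theta|+2R|V-1|,$$

which proves (A2).

If $n\ge R$ and $V\ge1/2$, then $|\check\theta-\theta|\le4|\tilde\theta-\theta|+6R|V-1|$. If $V<1/2$, the error is at most $n$. Now $V$ is an average of $n$ i.i.d. non-negative variables with mean $1$ and second moment $nv_3$. Chernoff's bound and $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give $\mathbb P(V<1/2)\le\exp\{-1/(8v_3)\}$. This proves the claim for $\check\theta$.

Finally, let $\rho=1+\delta(x_1)\le2$. For $x_1<y\le1$, both $f(y)$ and $\bar f(y)$ are at most $f(y/\rho)$, and $w(y)\ge w(y/\rho)/\sqrt\rho$. A change of variable gives (A3). ∎

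All the weights constructed in this paper have $\sqrt y\,w(y)$ non-decreasing.

**LEMMA A.2** *Let $w$ be admissible for $\mathcal D(h)$ and let $K\ge1$. Let $0\le\Delta\le u$ be non-increasing functions vanishing on $(1/2,1]$. Suppose, with $0/0=0$, that*

$$\int_0^yu^2\le K^2H(y)\ \text{ for all }y,\qquad\int\frac{w\Delta^2}u\le\frac1n\int w(1+u),\qquad\Big(\int\Delta\Big)^2\le\frac{K^2R}n. \tag{A4}$$

*Then $\mathcal R_n(w,\mathcal D(h))\ge c\,(\int u\Delta)^2$, where $c>0$ depends only on $K$ and $R$.*

*Proof* Let $\eta=(1-R^{-1/2})/(4K\sqrt R)$ and

$$f_0=1+\eta\Big(u-\int u\Big),\qquad f_1=f_0+\frac\eta4\Big(\Delta-\int\Delta\Big).$$

Since $\int u\le K\sqrt R$, both are non-increasing p.d.f.'s with $1/2+\eta u\le f_i\le1+2\eta u$. They lie in $\mathcal D(h)$, because

$$\Big(\int_0^yf_i^2\Big)^{1/2}\le\sqrt y+2\eta K\sqrt{H(y)}\le\sqrt{H(y)}.$$

Chebyshev's integral inequality on $(0,1/2]$ gives $\int u\int\Delta\le\frac12\int u\Delta$. Therefore

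$$\theta(f_1)-\theta(f_0)\ge\frac{\eta^2}2\Big(\int u\Delta-\int u\int\Delta\Big)\ge\frac{\eta^2}4\int u\Delta.$$

Let $g_0,g_1$ be the weighted densities, and put $\mu_0=\int wf_0\ge\eta\int w(1+u)$. For non-zero vectors, $\big\|p/\|p\|-q/\|q\|\big\|\le2\|p-q\|/\|p\|$. Applying this to $\sqrt{wf_0}$ and $\sqrt{wf_1}$, and using $1/f_0\le4f_0$, we get

$$\int(\sqrt{g_1}-\sqrt{g_0})^2\le\frac4{\mu_0}\int\frac{w(f_1-f_0)^2}{f_0}\le\frac\eta{2\mu_0}\int\frac{w\Delta^2}u+2\eta^2\Big(\int\Delta\Big)^2\le\frac1n.$$

The Hellinger affinity of the two product densities is thus at least $(1-1/(2n))^n\ge1/2$. By Le Cam's inequality $\int\min(p,q)\ge\frac12(\int\sqrt{pq})^2$ [15, Lemma 2.3], their minimum has integral at least $1/8$. Hence every estimator has risk at least $\{\theta(f_1)-\theta(f_0)\}^2/32$ at $f_0$ or at $f_1$. ∎

We record one consequence, which uses a single spike as in [9]. Let $w\in\mathcal W(\Lambda)$ and $y\le1/2$. Take $u=\sqrt{H(y)/y}\;\mathbb I_{(0,y]}$ and $\Delta=\epsilon u$, where $\epsilon^2=\min\{1,1/(n\Lambda\sqrt{yH(y)})\}$. Then (A4) holds with $K=1$, so

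$$\mathcal R_n(w,\mathcal D(h))\ge c(R)H^2(y)\min\Big\{1,\frac1{n\Lambda\sqrt{yH(y)}}\Big\}. \tag{A5}$$

### A.2. *Proof of Theorem 2.1*

*Upper bound.* Let $f\in\mathcal D(h)$, $w=w_{h,n}$ and

$$S=\sqrt n\,r_n(h)=\int h^2\min(\ell^{1/4},\sqrt n)\ge R.$$

The function $\bar H$ is non-decreasing with $H\le\bar H\le R$, while $\ell\bar H$ is non-increasing and at least $R$.

Since $\delta_n=1$ on $(0,x_1]$, (A1) gives $b\le2r_n(h)$. It also gives $f/w\le\ell^{1/4}$ on $[x_1,1]$ and $f/w\le\sqrt{2n}$ on $[x_1/2,x_1]$. Hence $\int_{x_1/2}^1f^3/w\le\sqrt2\,S$.

To bound $\mu_w$, substitute $t=\ell(y)$ to obtain

$$\int_{x_1}^1w^2\ell^{-1/4}=\int_0^1h^2(x)\int_1^{n^2}\min\Big\{1,\frac{\ell(x)}t\Big\}t^{-3/4}\,dt\,dx\le\frac{16}3S.$$

As $\int_{x_1}^1f^2\ell^{1/4}\le S$, the Cauchy–Schwarz inequality gives $\int_{x_1}^1wf\le3S$. Also $\int_0^{x_1}wf\le w(x_1)\sqrt{x_1H(x_1)}\le R$. Thus $\mu_w\le4S$, and (A3) gives $v_1\le CS^2/n$.

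On $Z_j$ we have $\bar H\ge H(z_j)/2$, so $\int_{Z_j}f^2/\bar H\le2$. Therefore

$$\int_{x_1}^1\frac{f^2}{yw^2\delta_n}=\sqrt n\int_{x_1}^1\frac{f^2\ell^{1/4}}{\bar H}\le2\sqrt n\sum_{2^j\le n^2}2^{(j+1)/4}\le Cn,$$

and $v_2\le CS^2/n$. Finally, $w_h^2\ge R/(y\ell^{3/2})\ge1/2$, so $v_3\le CS/n\le CS^2/n$. The upper bound follows from (A2).

*Lower bound.* Fix an admissible $w$. We place one spike in each range of scales, where the weight sees it least, and add a background made of averages of such spikes.

For $t\ge1$, let $p_t=e^{t/2}\,\mathbb I_{(0,e^{-t}]}$. Then

$$\int p_t=e^{-t/2},\qquad\int p_tp_{t'}=e^{-|t-t'|/2}. \tag{A6}$$

For $j\ge0$, define

$$d_j=\int_{Z_j}h^2,\qquad\Gamma_j=[1+2^{j-2},\,1+2^{j-1}],\qquad\bar p_j=2^{2-j}\int_{\Gamma_j}p_t\,dt.$$

Since $\bar p_j$ is an average, there is $t_j\in\Gamma_j$ with $\int wp_{t_j}\le\int w\bar p_j$. Put $\epsilon_j=\min(1,2^{j/4}/\sqrt n)$ and

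$$u=\sum_{j\ge0}\sqrt{d_j}\,\big(p_{t_j}+2^{j/2}\bar p_j\big),\qquad\Delta=\sum_{j\ge0}\epsilon_j\sqrt{d_j}\,p_{t_j}.$$

At each point, only finitely many terms are non-zero. Both functions are non-increasing and vanish on $(1/2,1]$, and $0\le\Delta\le u$. We verify (A4) with an absolute constant $K$.

Fix $y$, and consider first the indices with $z_j\ge y$. By concavity, $d_jy\le H(z_j)y\le z_jH(y)$. For $t\in\Gamma_j$ it follows that

$$d_j\int_0^yp_t^2\le d_jye^t\le H(y)\exp(2-2^{j-1}).$$

These terms of $u$ therefore have total $L^2(0,y]$-norm at most

$$\sqrt{H(y)}\sum_{j\ge0}(1+2^{j/2})\exp(1-2^{j-2})\le C\sqrt{H(y)}.$$

The remaining indices form a set $J$ with $\sum_{j\in J}d_j\le H(y)$. Since $|t_i-t_j|\ge(|i-j|-1)/4$, the Gram matrix of the $p_{t_j}$ has bounded row sums by (A6). Thus $\|\sum_J\sqrt{d_j}\,p_{t_j}\|_2^2\le CH(y)$. Likewise, (A6) gives $\|\int a(t)p_t\,dt\|_2^2\le4\int a^2$, so $\|\sum_J2^{j/2}\sqrt{d_j}\,\bar p_j\|_2^2\le16H(y)$. This proves the first condition in (A4).

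By the Cauchy–Schwarz inequality, $\Delta^2\le u\sum_j\epsilon_j^2\sqrt{d_j}\,p_{t_j}$. The choice of $t_j$ now gives the second condition:

$$\int\frac{w\Delta^2}u\le\frac1n\sum_j2^{j/2}\sqrt{d_j}\int w\bar p_j\le\frac1n\int wu.$$

The third follows from $\int\Delta\le\sqrt{R/n}\,\sum_j2^{j/4}\exp(-2^{j-3})$.

Finally, $\int u\Delta\ge\sum_j\epsilon_jd_j\ge2^{-1/4}r_n(h)$, and Lemma A.2 gives the lower bound. ∎

### A.3. *Proof of Theorem 2.2*

(i) Suppose that $\int h^3<\infty$. Let $f\in\mathcal D(h)$ and $N>0$. By (A1) and Hölder's inequality,

$$\int f^2\min(f,N)\le\int h^2\min(f,N)\le\|h\|_3^2\Big\{\int f^2\min(f,N)\Big\}^{1/3}.$$

Letting $N\to\infty$ gives $\|f\|_3\le\|h\|_3$, and hence $f(y)\le\|h\|_3\,y^{-1/3}$.

Take $x_1=n^{-3/2}$ and $\delta(y)=\min\{1,(x_1/y)^{1/2}\}$. With constants depending on $h$ and $\Lambda$, integration gives $b\le Cx_1^{1/3}=C/\sqrt n$ and $v_2\le Cn^{-2}x_1^{-2/3}=C/n$. Inequality (A3) for the constant weight gives $v_1\le C/n$, and $v_3\le\Lambda/n$. The risk is therefore $O(1/n)$.

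Suppose now that $\int h^3=\infty$. Put

$$u=h\,\mathbb I_{(0,1/2]},\qquad m_N=\int u^2\min(u,N),\qquad\Delta=\frac{u\min(u,N)}{\sqrt{n\Lambda m_N}}.$$

For fixed $N$ and large $n$, we have $\Delta\le u$. Also $\int\Delta^2/u\le1/(n\Lambda)$ and $(\int\Delta)^2\le\int u\int\Delta^2/u\le R/n$. Lemma A.2 with $K=1$ gives $\liminf_nn\mathcal R_n(w,\mathcal D(h))\ge c(R)m_N/\Lambda$, which tends to infinity with $N$.

(ii) By monotone convergence, $\sqrt n\,r_n(h)\uparrow S_\infty=\int h^2\ell^{1/4}$. The equivalence follows from Theorem 2.1.

If $S_\infty<\infty$, use $w_h$ with the standard partition. Now $f/w_h\le\ell^{1/4}$ on all of $(0,1]$, and the substitution in Section A.2 gives $\int_0^1w_h^2\ell^{-1/4}\le16S_\infty/3$. Hence $\int f^3/w_h\le S_\infty$ and $\mu_{w_h}\le3S_\infty$. The remaining bounds of Section A.2 hold with $S_\infty$ in place of $S$. ∎

### A.4. *Proof of Theorem 2.3*

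Let $y_0=R/M^2\le1/2$. Inequality (A5) at $y_0$ gives the lower bound $c(R)\min\{1,M/(n\Lambda)\}$. Also $r_n(h)\ge R\,\delta_n(y_0)$ and $\ell(y_0)\ge c(R)\log M$, so Theorem 2.1 gives the lower bound $c(R)\min\{1,\sqrt{\log M}/n\}$. The larger of the two has the required order.

For the upper bound we may assume $\Lambda\le M$, since the claimed order does not change for larger $\Lambda$. Put $L=2\log M$ and $Q=M/\Lambda+\sqrt L$. The risk of $\hat\theta$ never exceeds $R^2$, so we may also assume $Q\le n$. Take

$$w(y)=\min\big[\Lambda,\max\{1,(Ly)^{-1/2}\}\big],\qquad\delta\equiv\sqrt{Q/n},\qquad x_1=\delta/M^2.$$

Then $1\le w\le1+\min\{M,(Ly)^{-1/2}\}$, and the last minimum has squared $L^2$-norm at most $2$. Hence $\mu_w\le1+\sqrt{2R}$.

Next, $f/w\le M/\Lambda+\sqrt{RL}$ everywhere, and $1/(yw^2)\le1/(\Lambda^2y)+L\le Q^2/\delta$ for $y\ge x_1$. It follows that

$$b\le(1+R)\delta,\qquad v_1\le\frac{C(R)Q}n,\qquad v_2\le\frac{C(R)Q^2}{n^2\delta^2},\qquad v_3\le\frac{C(R)}n.$$

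By (A2), the risk is at most $C(R)Q/n$. ∎

### A.5. *Proof of Theorem 2.4*

Let $L=2\log M$ and $\varepsilon_n=\sqrt L/n\to0$. The claimed risk is $\{\tfrac{\sqrt3}2(R-1)^2+o(1)\}\varepsilon_n$. We use the elementary inequality

$$\frac83A^3B\le\frac{\sqrt3}2(A^2+B^2)^2,\qquad A,B\ge0, \tag{A7}$$

in which equality holds when $A^2=3B^2$.

*Upper bound.* Let $w$ be given by (4). All error terms are uniform over $f\in\mathcal M(R,M)$.

The function $\min(y^{-1/2},ML)$ has squared $L^2$-norm $1+2\log(ML)=\{1+o(1)\}L$, so $\mu_w=O(\sqrt L)$. For large $n$ we have $yw^2\ge\min(1,M^2y)$, so $\int_{x_1}^1f^2/(yw^2)\le R+\log(1/\delta)$. With $\delta=\varepsilon_n^{2/3}$, the quantities

$$b^2=O(\delta^2),\qquad v_2=O\{\varepsilon_n^2\delta^{-1}\log(e/\delta)\},\qquad v_3=O(\varepsilon_nL^{-1/4})$$

are all $o(\varepsilon_n)$. It remains to bound $v_1$.

Let $\tau=L^{-1/8}$, and define

$$E=\{y\le\tau:\sqrt y\,f(y)>\tau\},\qquad A^2=\int_Ef^2,\qquad B^2=\int_{(0,\tau]\setminus E}f^2.$$

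For large $n$, $\int_\tau^1f^2\ge(\int_\tau^1f)^2\ge(1-\sqrt{R\tau})^2$. Hence $A^2+B^2\le R-1+o(1)$.

On $E$ we have $fy^{-1/2}\le f^2/\tau$. Treating $(\tau,1]$, $E$ and $(0,\tau]\setminus E$ separately gives

$$\mu_w\le L^{1/4}+\tau^{-1/2}+R/\tau+B\sqrt{1+2\log(ML)}=\{B+o(1)\}\sqrt L. \tag{A8}$$

On $(\tau,1]$ we have $f/w\le\sqrt{R/\tau}\,L^{-1/4}=o(1)$, and on $(0,\tau]$ we have $f/w\le\sqrt y\,f+1/L$. Thus $\int f^3/w\le\int_E\sqrt y\,f^3+o(1)$.

Let $G(y)=\int_{E\cap(0,y]}f^2$. If $y\in E$, monotonicity gives $(\tau^2/f^2(y),\,y]\subset E$, and so $G(y)\ge yf^2(y)-\tau^2$. Consequently,

$$\int_E\sqrt y\,f^3\le\int(\sqrt G+\tau)\,dG=\frac23A^3+\tau A^2. \tag{A9}$$

By (A3), (A8) and (A9), $v_1\le\{\frac83A^3B+o(1)\}\varepsilon_n$. The upper bound follows from (A7) and (A2).

*Lower bound.* Fix $A,B>0$ with $A^2+B^2<R-1$, and fix $\gamma\in(0,1)$. Let $w$ be any admissible weight. None of the error terms below depends on $w$.

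Put $t_-=\sqrt L$ and $t_+=L-\sqrt L$. For $t\in[t_-,t_+]$ and $a\in[0,\gamma]$, define

$$\bar u(y)=\frac B{\sqrt L}\min(y^{-1/2},e^{t_+/2}),\qquad\varphi_t(y)=Ae^t\sqrt y\;\mathbb I_{(0,e^{-t}]}(y),$$

$$f_a=c_a+\bar u+Ap_t-a\varphi_t,$$

where $p_t$ is as in Section A.2 and the constant $c_a$ makes $\int f_a=1$. The function $Ap_t-a\varphi_t$ is non-increasing and lies between $(1-\gamma)Ap_t$ and $Ap_t$.

Uniformly in $t$, the integrals $\int\bar u$, $\int p_t$ and $\int\bar up_t$ tend to $0$, and $\int\bar u^2\to B^2$. Hence, uniformly in $a$ and $t$,

$$c_a\to1,\qquad\int f_a^2\le1+A^2+B^2+o(1),\qquad f_a\le1+(A+B)Me^{-\sqrt L/2}.$$

For large $n$, therefore, $f_a\ge1/2$ and $f_a\in\mathcal M(R,M)$.

We now choose $t$. Let $k_t(y)=e^{3t/2}y\,\mathbb I_{(0,e^{-t}]}(y)$, so that $\varphi_t^2/f_a\le Ak_t/(1-\gamma)$. For every $y$,

$$\int_{t_-}^{t_+}k_t(y)\,dt\le\frac23\,y\min(y^{-3/2},e^{3t_+/2})\le\frac{2\sqrt L}{3B}\,\bar u(y).$$

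So some $t\in[t_-,t_+]$, depending on $w$ but not on $a$, satisfies

$$\int wk_t\le\frac{2\sqrt L}{3B(t_+-t_-)}\int w\bar u.$$

Fix this $t$. We have $\partial_af_a=-\varphi_t+\int\varphi_t$, where $\int\varphi_t=\frac23Ae^{-t/2}=o(L^{-1/4})$. The Fisher information $\mathcal I(a)$ of one weighted observation is the variance of $\partial_af_a/f_a$ under the weighted density. By Minkowski's inequality and $\int wf_a\ge\int w\bar u$,

$$\mathcal I(a)\le\bigg\{\Big(\frac{\int w\varphi_t^2/f_a}{\int wf_a}\Big)^{1/2}+2\int\varphi_t\bigg\}^2\le\frac{2A+o(1)}{3B(1-\gamma)\sqrt L}. \tag{A10}$$

Writing $\psi(a)=\theta(f_a)$, we also have

$$-\psi'(a)=2\int f_a\varphi_t-2\int\varphi_t\ge\frac43(1-\gamma)A^2-o(1). \tag{A11}$$

The van Trees inequality [16] states that, for a smooth prior density $q$ on $[0,\gamma]$ vanishing at both ends, every estimator satisfies

$$\int\mathbb E_a\{T_n-\psi(a)\}^2q(a)\,da\ge\frac{(\int\psi'q)^2}{n\int\mathcal Iq+\int q'^2/q}.$$

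Its regularity conditions hold because $f_a$ is affine in $a$, $1/2\le f_a\le M$, and $w$ is integrable.

Take $q(a)=(2/\gamma)\sin^2(\pi a/\gamma)$, for which $\int q'^2/q=4\pi^2/\gamma^2=o(n/\sqrt L)$. By (A10) and (A11),

$$\liminf_{n\to\infty}\ \varepsilon_n^{-1}\inf_w\mathcal R_n(w,\mathcal M(R,M))\ge\frac83(1-\gamma)^3A^3B.$$

Let $\gamma\downarrow0$, $A^2\uparrow3(R-1)/4$ and $B^2\uparrow(R-1)/4$. The equality case of (A7) gives the stated constant. ∎

### A.6. *Proof of Theorem 3.1*

Here $H\asymp\ell^{-s}$. Constants may depend on $s$ and $R$, and in (i) on $w$.

(i) The lower bound is (A5) with $y=n^{-2}$. For the upper bound, take $x_1=n^{-1/2}$ and $\delta\equiv n^{-1/2}$. Then $b\le H(x_1)+R/\sqrt n\le C(\log n)^{-s}$. By (A1) and by (A3) for the constant weight, $v_1\le Cn^{-3/4}$. Also $v_2+v_3\le C/n$, and (A2) applies.

(ii) The substitution $t=\ell(y)$ gives

$$r_n(h_s)\asymp\int_1^\infty t^{-s-1}\min(1,t^{1/4}/\sqrt n)\,dt.$$

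This is of order $n^{-2s}$, $n^{-1/2}\log n$ or $n^{-1/2}$ in the three cases. Now apply Theorem 2.1.

(iii) Put $\kappa=1/8-s/2$ and $\Sigma_m=\sum_{j\ge0:\,2^j\le n^2}2^{jm\kappa}$ for $m=1,3$. Then $\Sigma_m$ is of order $n^{2m\kappa}$, $\log n$ or $1$, according as $s<1/4$, $s=1/4$ or $s>1/4$.

For $f\in\mathcal D(h_s)$, we have $\int_{Z_j}f^2\le C2^{-js}$ and $\int_{Z_j}w_*^2\le2^{j/4}$. Also $f/w_*\le C2^{j(3/8-s/2)}$ on $Z_j$. Hence

$$\int_{Z_j}w_*f\le C2^{j\kappa},\qquad\int_{Z_j}\frac{f^3}{w_*}\le C2^{3j\kappa}. \tag{A12}$$

Let $w=w_{*,n}$. The interval $(0,x_1]$ contributes at most $\sqrt R$ to $\mu_w$. The interval $[x_1/2,x_1]$ contributes at most $\sqrt2\,H^{3/2}(x_1)n^{3/4}\le Cn^{6\kappa}$ to $\int f^3/w$. Thus $\mu_w\le C\Sigma_1$ and $\int_{x_1/2}^1f^3/w\le C\Sigma_3$. Furthermore,

$$\int_{x_1}^1\frac{f^2}{yw^2\delta_n}=\sqrt n\int_{x_1}^1f^2\ell^{1/2}\le C\sqrt n\sum_{2^j\le n^2}2^{j/4}2^{2j\kappa}\le Cn\max(1,n^{4\kappa}).$$

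Since $w\ge1$, we obtain

$$b\le2r_n(h_s),\qquad v_1\le\frac{C\Sigma_1\Sigma_3}n,\qquad v_2\le\frac{C\Sigma_1^2\max(1,n^{4\kappa})}n,\qquad v_3\le\frac{C\Sigma_1}n.$$

As $8\kappa-1=-4s$, each of $b^2$, $v_1$, $v_2$ and $v_3$ is at most a constant times the rate in (ii). Also $v_3\le Cn^{-3/4}$, so the exponential term in Lemma A.1 is negligible. This proves the claim for $w_{*,n}$.

If $s>1/4$, the bounds (A12) are summable over all $j$. Then $\mu_{w_*}$ and $\int f^3/w_*$ are uniformly bounded on $\mathcal D(h_s)$, and the same estimates give the rate $1/n$ for $w_*$. ∎
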